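# Approximating the strategic planning of mobile medical units on planar road networks with steerable and unsteerable demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile medical units (MMUs) supplement a set $P$ of existing practices. They serve steerable patients, who can be sent to any facility within driving distance, and unsteerable walk-ins, who visit the closest one. We show that on planar road networks the two types of demand lead to different approximation thresholds.

Suppose first that all demand is unsteerable, every site can absorb the walk-ins it may attract, and site costs lie within a constant factor of each other. Then there is a polynomial-time approximation scheme for any number of practices. It extends to budgeted uncertainty with proportional demand bounds.

With steerable demands, we give an $O(\log(2+|P|))$-approximation for identical sites with boundedly many sessions that walk-ins can fill at most halfway. Unless $\mathsf P=\mathsf{NP}$, this order is optimal, even on a grid without walk-ins. The lower bound uses binary-encoded demands. For polynomially bounded demands, we rule out every constant factor.

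**Keywords:** mobile medical units, covering problem, hard capacities, planar graphs, approximation algorithms, robust optimization

## 1. Introduction

In sparsely populated regions, a visit to a physician can require a long journey. Mobile medical units shorten this journey by holding sessions in communities that cannot sustain a practice. Before such a service starts, a planner has to choose its sites and the number of sessions at each of them.

Büsing, Comis, Schmidt, and Streicher [1] formalized this task as the *strategic planning problem for MMUs* (SPMMU). Their model combines existing practices of limited capacity with two types of patients. *Steerable* patients are distributed by an appointment system, whereas *unsteerable* patients walk in at the closest operating facility. They proved strong NP-hardness and developed exact methods. Their experiments on a rural road network show that plans become more expensive as the share of walk-ins grows.

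This leaves open how well the problem can be solved in polynomial time, and which ingredient makes it difficult. The hardness proof in [1] uses abstract consideration sets, while the consideration sets in the application are balls in a road network. Without capacities, covering by such balls in planar graphs has a constant-factor approximation. One might expect this to survive for steerable patients, who only add a flow problem, and to fail for walk-ins, who add closest-assignment constraints. As long as walk-ins cannot overrun an MMU site, we show that the opposite happens.

**Contribution.** We prove three results for planar road networks, which include the Euclidean plane. All algorithms are deterministic and violate neither capacities nor driving distances. The parameter $\kappa$ is the ratio between the largest and the smallest possible cost of an operated site. It equals $4$ in the study of [1].

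1. If all demand is unsteerable and each site can absorb its potential walk-ins, there is a polynomial-time approximation scheme for every fixed $\kappa$. It also applies to budgeted uncertainty if the lower demand bounds are proportional to the upper ones (Theorem 4).
2. If both types of demand are present, all sites have equal capacity, and walk-ins can fill at most half of it, there is an $O(\kappa\log(2+|P|))$-approximation. Without walk-ins and with non-binding session limits, we obtain $O(\log(2+|P|))$ for arbitrary setup costs (Theorem 11).
3. For purely steerable, binary-encoded demand and identical sites with $\kappa=1$, an approximation within some constant multiple of $\log|P|$ is NP-hard. For polynomially bounded demands, every constant factor is NP-hard (Theorem 13).

The approximation threshold with steerable demands is thus $\Theta(\log|P|)$ under the stated assumptions. It is set by the number of existing practices, and not by the number of patients, demand origins, or sites. The main algorithmic tool is Theorem 9, which holds for arbitrary consideration sets and is independent of the magnitude of the demands.

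**Outline.** Section 2 reviews related work, and Section 3 introduces the model. Section 4 treats unsteerable demands. Section 5 studies a covering problem with existing practices, which Section 6 applies to the SPMMU. Section 7 proves the lower bounds, and Section 8 discusses limitations.

## 2. Literature review

The SPMMU extends the multicover problem of Krumke et al. [2]. Without walk-ins, selecting sites is a covering problem with hard capacities. Wolsey's greedy algorithm [3] approximates it within a factor logarithmic in the total demand. Chuzhoy and Naor [4] show that already weighted vertex cover with hard capacities is as hard as set cover, using a construction that is not planar.

For covering by balls with uniform hard capacities, Bandyapadhyay et al. [5] obtain constant factors by enlarging the balls. They report a logarithmic factor in the number of points as the best guarantee without enlargement, even in the plane. Berman et al. [6] treat soft capacities. Without capacities, the quasi-uniform sampling of Chan et al. [7] gives constant factors for many geometric set systems, and Browne and Chang [8] apply it to balls in planar graphs.

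Probably closest to Section 5 is the partition set cover problem, in which a prescribed part of each of $r$ classes must be covered. Inamdar and Varadarajan [9] approximate it within $O(\alpha+\log r)$, where $\alpha$ is the rounding factor of the underlying set cover problem; see also Chekuri et al. [10]. This corresponds to patients who consider only one practice. The main difference in our setting is that practices share patients, so there are exponentially many Hall conditions. From these works we take the separate treatment of elements with large fractional coverage. We also use Wolsey's inequalities [3] and the round-or-cut method of Carr et al. [11]. Lemma 10 adapts the random rounding with subsequent repair from [4].

Our approximation scheme follows the local search analysis of Mustafa and Ray [12] and Chan and Har-Peled [13]. Contracting Voronoi cells for this purpose appears in Cohen-Addad et al. [14]. The additional difficulty here is that the capacity of one practice couples arbitrarily many sites.

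## 3. Problem formulation on road networks

We follow the notation of [1]. There are demand origins $V$, practices $P$ with capacities $\bar b_p$, and sites $L$ with setup costs $c_\ell$ and session limits $b_\ell\ge1$. A session costs $\hat c\ge1$ and treats $\hat b\ge1$ patients. Origin $v$ has a consideration set $N(v)\subseteq L\cup P$, a steerable demand $d_v$, and an unsteerable demand $u_v$, where $d_v+u_v\ge1$. All these numbers are non-negative integers. We write $N_L(v)=N(v)\cap L$ and $N_P(v)=N(v)\cap P$.

A *plan* assigns $m_\ell\in\{0,\dots,b_\ell\}$ sessions to each site and costs $\sum_{\ell:m_\ell>0}(c_\ell+\hat c\,m_\ell)$. The *operating* facilities are the practices and the sites with $m_\ell>0$. Each $N(v)$ must contain an operating facility, and the closest one receives $u_v$. The plan is *feasible* if, in addition, each $d_v$ can be split within $N(v)$ so that no facility exceeds its capacity $\bar b_p$ or $\hat b\,m_\ell$. The SPMMU asks for a cheapest feasible plan. We assume that a feasible plan exists, and we set
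$$\kappa=\frac{\max_\ell(c_\ell+\hat c\,b_\ell)}{\min_\ell(c_\ell+\hat c)}.$$
The *catchment* $V_\ell$ consists of the origins $v$ with $\ell\in N(v)$ that are closer to $\ell$ than to every practice. All walk-ins at $\ell$ originate in $V_\ell$.

**Definition.** In a *road network instance*, origins and facilities lie at vertices of a connected planar graph with non-negative edge lengths, and $N(v)=\{k:\operatorname{dist}(v,k)\le\Delta\}$. Ties are broken by one fixed order of the facilities.

Instances in the Euclidean plane are of this form: draw all segments between origins and facilities, and turn their intersections into vertices. Our algorithms only read the ordered consideration sets.

For the analysis, we move each facility to a new leaf. The leaf edges have tiny positive lengths that increase along the tie-breaking order, and we enlarge $\Delta$ slightly. The instance is unchanged, and no vertex is now equidistant from two facilities.

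Let $F$ be a set of facilities. The *cell* of $k\in F$ consists of the vertices whose closest member of $F$ is $k$. It contains all shortest paths from its vertices to $k$ and is therefore connected. Contracting the cells yields a simple planar graph $H(F)$ on $F$. A *ball of $F$* is a set $\{k\in F:\operatorname{dist}(v,k)\le\rho\}$ with $v\in V$ and $\rho\ge0$.

**Lemma 1.** *Every ball of $F$ induces a connected subgraph of $H(F)$.*

*Proof.* Let $k$ be in the ball, and let $x$ lie on a shortest path from $v$ to $k$. If $x$ is in the cell of $k'$, then $\operatorname{dist}(v,k')\le\operatorname{dist}(v,x)+\operatorname{dist}(x,k)\le\rho$. The path thus connects the cell containing $v$ to the cell of $k$ through cells of the ball. ∎

The next lemma follows from known techniques, and we prove it in Appendix A.

**Lemma 2.** *A non-empty set $F$ has $O(|F|^4)$ balls. Moreover, let non-negative costs $c$ on $F$, a family of balls, and a vector $y\ge0$ be given, with $y(B)\ge1$ for each ball $B$ of the family. Then a set of cost $O(c^\top y)$ that meets all these balls can be found in polynomial time.*

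## 4. An approximation scheme for unsteerable demands

In this section there is no steerable demand. The walk-in demands may be uncertain and range over the budgeted set from [1],
$$\Big\{\eta\in\mathbb N^V:\ \sigma\le\eta\le\tau,\ \sum_v\eta_v\le\Gamma\Big\},\qquad \Gamma\ge\sigma(V).$$
A plan must be feasible for all these demands. We require *proportional bounds*, that is, $\sigma=\varrho\tau$ for some $\varrho\in[0,1]$. Deterministic demands are a special case. So is interval uncertainty, as only the upper bounds matter there.

If a facility is visited by the origins in $C\subseteq V$, we call $\tau(C)$ its *load*. Its worst-case demand is
$$\min\{\tau(C),\ \Gamma-\sigma(V\setminus C)\}=\psi(\tau(C)),\qquad \psi(x)=\min\{x,\ \Gamma-\varrho\tau(V)+\varrho x\},$$
and $\psi$ is non-decreasing.

**Assumption 1.** Every site can absorb its catchment: $\psi(\tau(V_\ell))\le\hat b\,b_\ell$.

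We call $S\subseteq L$ *admissible* if operating $S$ gives every origin a facility and overloads no practice. Supersets of admissible sets are admissible. By Assumption 1, an admissible set becomes a feasible plan if a site with load $x$ receives $\max\{1,\lceil\psi(x)/\hat b\rceil\}$ sessions. Let $g_S(\ell)$ be the resulting cost of $\ell\in S$, scaled to lie in $[1,\kappa]$. It is non-decreasing in the load. Our task is to minimize $g(S)=\sum_{\ell\in S}g_S(\ell)$ over admissible sets.

**Lemma 3.** *For admissible sets $S$ and $O$, there is a planar graph $H^*$ on $Z=S\cup O$ with the following property. Let $I,B\subseteq Z$ be disjoint, with all neighbors of $I$ in $I\cup B$, and set*
$$S'=(S\setminus I)\cup(O\cap I)\cup B.$$
*Then $S'$ is admissible, and*
$$g(S')\le g(S)-\sum_{\ell\in S\cap I}g_S(\ell)+\sum_{\ell\in O\cap I}g_O(\ell)+\kappa|B|.$$

*Proof.* We start from a plane drawing of $H=H(Z\cup P)$ and replace each practice $p$ by non-crossing edges.

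Consider the origins $v$ whose closest practice is $p$ and lies in $N(v)$. Let $C_v$ be the set of sites in $Z$ that are closer to $v$ than $p$. A set of sites *diverts* $v$ if it meets $C_v$. Let $A_S$ consist of the origins diverted by $S$ but not by $O$, and define $A_O$ symmetrically.

For $v\in A_S\cup A_O$, follow a shortest path from $v$ to $p$. Its last vertex outside the cell of $p$ lies in the cell of some facility $k(v)$. This facility is adjacent to $p$ in $H$ and is closer to $v$ than $p$, so $k(v)\in C_v$. In particular, $k(v)\in S\setminus O$ for $v\in A_S$, and $k(v)\in O\setminus S$ for $v\in A_O$. We give each neighbor $k$ of $p$ the weight $a(k)=\sum_{v:k(v)=k}\tau_v$.

Now arrange the neighbors of positive weight in their cyclic order around $p$. While both $S$ and $O$ are represented, take two consecutive neighbors $s\in S$ and $o\in O$. Join them by a chord whose value is the smaller of their remaining weights. Subtract this value from both weights, and discard exhausted neighbors. The chords do not cross, and their values sum to $\min\{\tau(A_S),\tau(A_O)\}$.

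Deleting every practice and inserting its chords gives the planar graph $H^*$. By Lemma 1, each ball of $Z\cup P$ that contains no practice is connected in $H^*$.

A connected set that misses $B$ lies either in $I$, where $S'$ agrees with $O$, or in $Z\setminus(I\cup B)$, where $S'$ agrees with $S$. Hence:

(∗) Every connected set of $H^*$ that meets both $S$ and $O$ meets $S'$.

If $N(v)$ contains no practice, (∗) applied to $N(v)\cap Z$ shows that $v$ has a facility in $S'$.

Next, consider a practice $p$. By (∗), every origin diverted by both $S$ and $O$ is diverted by $S'$, and every chord has an endpoint in $S'$. Therefore, the origins of $A_S\cup A_O$ that are diverted by $S'$ have total weight at least
$$\sum_{k\in S'}a(k)\ge\min\{\tau(A_S),\tau(A_O)\}.$$
The load of $p$ under $S'$ is thus at most the larger of its loads under $S$ and $O$. This proves admissibility.

Finally, suppose that $v$ visits $\ell\in O\cap I$ under $S'$. The ball of $Z\cup P$ around $v$ with radius $\operatorname{dist}(v,\ell)$ contains no practice and meets $S'$ only in $\ell$. It is connected and misses $B$, so it lies in $I$ and meets $O$ only in $\ell$. Hence $v$ also visits $\ell$ under $O$, which gives $g_{S'}(\ell)\le g_O(\ell)$. Symmetrically, $g_{S'}(\ell)\le g_S(\ell)$ for $\ell\in S\setminus(I\cup B)$. Each site of $B$ costs at most $\kappa$. ∎

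**Theorem 4.** *Consider road network instances with only unsteerable demands, proportional bounds, and Assumption 1. For $0<\varepsilon<1$, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $|L|^{O(\kappa^2/\varepsilon^2)}$ times a polynomial in the input size.*

*Proof.* If $\emptyset$ is admissible, we return it. Otherwise, let $O$ be optimal, so that $g(O)\ge1$.

We use Frederickson's $r$-division [15]. For an absolute constant $C$, any $r\ge1$, and any planar graph on $Z$, it provides disjoint non-empty sets $I_1,\dots,I_q$ and sets $B_j$ disjoint from $I_j$ such that:

- all neighbors of $I_j$ lie in $I_j\cup B_j$, and $|I_j\cup B_j|\le Cr$;
- both $\sum_j|B_j|$ and the number of vertices in no $I_j$ are at most $C|Z|/\sqrt r$.

Let $r=\lceil(2C\kappa/\varepsilon)^2\rceil$. Starting from $S=L$, we change at most $Cr$ sites whenever this keeps $S$ admissible and lowers $g(S)$ by more than $\varepsilon/|L|$. This stops after at most $\kappa|L|^2/\varepsilon$ steps.

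Apply the division to the graph $H^*$ of the final set $S$ and $O$. By Lemma 3 and local optimality,
$$\sum_{\ell\in S\cap I_j}g_S(\ell)\le\sum_{\ell\in O\cap I_j}g_O(\ell)+\kappa|B_j|+\varepsilon/|L|\qquad\text{for all }j.$$
We sum over $j$ and charge $\kappa$ for each site in no $I_j$. This gives $g(S)\le g(O)+\varepsilon|Z|+\varepsilon$. As $|Z|\le g(S)+g(O)$, we obtain $(1-\varepsilon)g(S)\le(1+2\varepsilon)g(O)$. Rescaling $\varepsilon$ completes the proof. ∎

The problem in Theorem 4 is NP-hard, as it contains planar dominating set.

## 5. Covering with existing practices

We now isolate the difficulty caused by steering. Consideration sets are arbitrary in this section.

**Definition.** In the *core problem*, all demand is steerable, practices have capacities, and sites have costs $c_\ell$ but unlimited capacity. A set $S\subseteq L$ *covers* $v$ if it meets $N_L(v)$. It is *feasible* if the practices can serve all uncovered origins. We seek a cheapest feasible set.

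An instance is *$\alpha$-roundable* if, for every $y\ge0$, we can cover all origins with $y(N_L(v))\ge1$ at cost at most $\alpha\,c^\top y$ in polynomial time.

### 5.1. Valid inequalities

The *type* of $v$ is the set $N_P(v)$. Let $\Omega$ be the disjoint union of $P$ and the set of types, and let $n=|\Omega|$. We call $X\subseteq\Omega$ *closed* if it contains all practices of each of its types. Unions and intersections of closed sets are closed. For $S\subseteq L$ and $W\subseteq\Omega$, define
$$w_S(X)=\sum_{\substack{v:\ N_P(v)\in X\\ v\text{ not covered by }S}}d_v-\sum_{p\in X\cap P}\bar b_p,\qquad \delta_S(W)=\max\{w_S(X):X\subseteq W\text{ closed}\}\ge0.$$
By the max-flow min-cut theorem, $\delta_S(\Omega)$ is the least demand that must remain unserved. Maximum-weight closed sets can be computed by a minimum cut [16].

Checking each origin and each practice separately gives
$$w_{S\cap S'}(X\cup X')+w_{S\cup S'}(X\cap X')\ge w_S(X)+w_{S'}(X'),\tag{1}$$
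with equality if $S=S'$. Thus $\delta_S(W)$ is non-increasing and supermodular in $S$. It follows, as in [3], that the incidence vector of every feasible set satisfies
$$\sum_{\ell\in L}\big(\delta_S(W)-\delta_{S+\ell}(W)\big)\,y_\ell\ge\delta_S(W)\qquad\text{for all }S\subseteq L,\ W\subseteq\Omega.\tag{2}$$
Let $a^S_\ell(W)=w_S(W)-w_{S+\ell}(W)$ be the demand with type in $W$ that is covered by $\ell$ but not by $S$. It is monotone and subadditive in $W$. The coefficient of $y_\ell$ in (2) is at most $\min\{\delta_S(W),a^S_\ell(W)\}$.

**Lemma 5.** *For every feasible $S$, all demand can be assigned so that the sites serve $\delta_\emptyset(\Omega)$ in total and each $\ell\in S$ serves at most $\mu_\ell:=\delta_\emptyset(\Omega)-\delta_{\{\ell\}}(\Omega)$.*

*Proof.* Start with a maximum assignment to the practices. Add the sites of $S$ one at a time, and restore maximality by augmenting paths. Augmentation never lowers the load of a facility, so the whole increase goes to the new site. By supermodularity, this increase is at most $\mu_\ell$. ∎

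### 5.2. A logarithmic guarantee

Greedily reducing $\delta_S(\Omega)$ to zero loses the logarithm of the total demand. Instead, we add a small artificial demand at each element of $\Omega$. We choose it so that only a reduction by a factor polynomial in $n$ is needed, and we carry out all these reductions simultaneously.

Fix a rational $y\in[0,1]^L$. Let $S_0$ cover all origins with $y(N_L(v))\ge1/4$ at cost at most $4\alpha\,c^\top y$. We omit the index $S_0$ and write $w$, $\delta$, and $a_\ell$.

**Definition.** A closed set $X$ is *$\lambda$-tight* if $w(X)\ge-\lambda$ and there is a set $Z\subseteq L$ with $y(Z)\le1/4$ and $\sum_{\ell\notin Z}y_\ell\,a_\ell(X)\le\lambda$.

**Lemma 6.** *Let $X_1,\dots,X_k$ be $\lambda$-tight with $k\le n$. If $y$ satisfies (2) for $S_0$ and all sets $X_i\cup X_j$, then $\delta(X_1\cup\dots\cup X_k)\le9n^2\lambda$.*

*Proof.* Inequality (2) gives $\delta(X_i\cup X_j)\le\frac12\delta(X_i\cup X_j)+2\lambda$. Hence every closed subset of $X_i\cup X_j$ has weight at most $4\lambda$. Since $w$ is modular, we obtain $w(X_i\cap X_j)\ge-6\lambda$ and
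$$w(A\cup B)\ge w(A)+w(B)-4\lambda\qquad\text{for closed $A,B$ with }B\subseteq X_i.\tag{3}$$

Let $Y_i=X_1\cup\dots\cup X_i$. Applying (3) repeatedly to the sets $X_i\cap X_j$ with $j<i$ yields $w(X_i\cap Y_{i-1})\ge-10(i-1)\lambda$. Thus $w(Y_i)\le w(Y_{i-1})+4\lambda+10(i-1)\lambda$, and so $w(Y_k)\le(5k^2-k)\lambda$.

Now let $Y\subseteq Y_k$ be closed, and add $X_1,\dots,X_k$ to it in turn. By (3), each step lowers the weight by at most $5\lambda$. Therefore, $w(Y)\le(5k^2+4k)\lambda\le9n^2\lambda$. ∎

The next lemma shows that an artificial demand either permits greedy progress or reveals a tight set.

**Lemma 7.** *Let $\omega\in W\subseteq\Omega$ and $\theta>0$, and define*
$$h(S)=\max\{w_S(X)+\theta\cdot\mathbf 1[\omega\in X]:X\subseteq W\text{ closed}\}.$$
*Suppose that $S\supseteq S_0$ satisfies $h(S)>\theta$ and*
$$\sum_\ell y_\ell\big(h(S)-h(S+\ell)\big)<h(S)/8.\tag{4}$$
*Then we can find in polynomial time either a violated inequality (2) or an $n\theta$-tight set that contains $\omega$.*

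*Proof.* Write $h=h(S)$ and $e_\ell=h-h(S+\ell)\ge0$. Applying (1) to maximizers for $\delta_S(W)$ and $h(S+\ell)$ shows that $e_\ell\ge\delta_S(W)-\delta_{S+\ell}(W)$. Unless (2) is violated for $(S,W)$, it follows that $\delta_S(W)<h/8$. As $h\le\delta_S(W)+\theta$, we obtain
$$\delta_S(W)<h/8<\theta/7.$$

Let $Z=\{\ell:e_\ell\ge h/2\}$. Then $y(Z)<1/4$ by (4). Let $X_0$ attain $h(S)$, and for $\ell\notin Z$ let $X_\ell$ attain $h(S+\ell)$. All these values exceed $h/2>\delta_S(W)$, so all these sets contain $\omega$. Moreover,
$$w_S(X_0)>0,\qquad w_S(X_\ell)>-\theta/2,\qquad a^S_\ell(X_\ell)\le e_\ell.$$
The last inequality holds because $h\ge w_S(X_\ell)+\theta=h(S+\ell)+a^S_\ell(X_\ell)$.

Let $X$ be the intersection of all these sets. It is already the intersection of $X_0$ with at most $n-1$ of the others, one for each missing element. By modularity, each intersection lowers $w_S$ by at most $\theta/2+\delta_S(W)<\theta$. Hence
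$$w(X)\ge w_S(X)\ge-n\theta,\qquad \sum_{\ell\notin Z}y_\ell\,a^S_\ell(X)<\theta/7.$$

It remains to bound $A=\sum_{\ell\notin Z}y_\ell\,a_\ell(X)$. Let $M=w(X)-w_S(X)$ be the demand in $X$ that is covered by $S$ but not by $S_0$. Its origins satisfy $y(N_L(v))<1/4$, so $A\le\theta/7+M/4$.

Unless (2) is violated for $(S_0,X)$, we have $\delta(X)\le\delta(X)/4+A$, and thus $w(X)\le4A/3$. This gives $M\le4A/3+n\theta$. Combining both bounds yields $A\le(3/14+3n/8)\theta\le n\theta$. ∎

**Lemma 8.** *Given $y$, we can find in polynomial time either a violated inequality (2) or a feasible set of cost at most $\big(4\alpha+32(1+\ln n)\big)c^\top y$.*

*Proof.* We keep a label $\lambda_\omega$ for each $\omega\in\Omega$, initially $\infty$. With a finite label we store a $\lambda_\omega$-tight set $X_\omega\ni\omega$. The algorithm works in passes and stops as soon as it meets a violated inequality.

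A pass begins by testing (2) for $S_0$ and all unions of two stored sets. It then sorts $\Omega$ by non-increasing label. Let $W_\omega$ consist of $\omega$ and all later elements, and set
$$\theta_\omega=\delta(W_\omega)/(18n^3).$$
If $\lambda_\omega$ is finite, then $W_\omega$ lies in a union of at most $n$ stored $\lambda_\omega$-tight sets. Lemma 6 then implies
$$n\theta_\omega\le\lambda_\omega/2.\tag{5}$$

For $\theta_\omega>0$, let $h_\omega$ be the function of Lemma 7 for $(\omega,W_\omega,\theta_\omega)$. We call $\omega$ *active* for $S$ if $\theta_\omega>0$ and $h_\omega(S)>\theta_\omega$. An inactive element stays inactive as $S$ grows. Define
$$\Phi(S)=\sum_{\omega\text{ active}}h_\omega(S)/\theta_\omega.$$
Then $\Phi(S_0)\le n(18n^3+1)\le19n^4$, and every positive value of $\Phi$ exceeds $1$. Starting from $S=S_0$, we repeat the following while $\Phi(S)>0$.

- If (4) holds for some active $\omega$, we apply Lemma 7. We store the resulting set, put $\lambda_\omega=n\theta_\omega$, and begin a new pass.
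- Otherwise, $\sum_\ell y_\ell(\Phi(S)-\Phi(S+\ell))\ge\Phi(S)/8$. Hence some site $\ell$ lowers $\Phi$ and satisfies $c_\ell\le8\,c^\top y\,(\Phi(S)-\Phi(S+\ell))/\Phi(S)$. We add it to $S$.

Let $D$ be the total demand. Every finite label lies between $1/(18n^2)$ and $D/(18n^2)$. By (5), a finite label at least halves with each change. There are thus $O(n\log(2D))$ passes, each with at most $|L|$ additions.

Consider the pass that reaches $\Phi(S)=0$. Its added sites cost at most $8\,c^\top y\,(1+\ln(19n^4))\le32(1+\ln n)\,c^\top y$.

Finally, suppose that some closed $X$ has $w_S(X)>0$, and let $\omega$ be its first element. Then $X\subseteq W_\omega$, so $\theta_\omega>0$ and $h_\omega(S)\ge w_S(X)+\theta_\omega>\theta_\omega$. This makes $\omega$ active, a contradiction. Hence $S$ is feasible. ∎

**Theorem 9.** *The $\alpha$-roundable core problem has a deterministic polynomial-time $\big(4\alpha+32(1+\ln n)\big)$-approximation, where $n$ is the number of practices plus the number of types.*

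*Proof.* For an integer $K$, we run the ellipsoid method [17] on the polytope of all $y\in[0,1]^L$ that satisfy (2) and $c^\top y\le K$. Lemma 8 serves as the separation routine. We either obtain a feasible set whose cost is at most the stated factor times $K$, or we prove that the polytope is empty. The latter implies $\mathrm{OPT}>K$. Binary search finds a value $K$ that succeeds while $K-1$ fails, and then $K\le\mathrm{OPT}$. ∎

### 5.3. An additive guarantee

For unit costs, we also need a bound that is useful when there are few practices.

**Lemma 10.** *For the $\alpha$-roundable core problem with unit costs, a feasible set of size at most $(4\alpha+6)\mathrm{OPT}+3|P|$ can be found in polynomial time.*

*Proof.* We minimize $y(L)$ over $x,y\ge0$ subject to
$$y(N_L(v))+\sum_{p\in N_P(v)}x_{vp}\ge1\quad\text{for all }v,\qquad \sum_vd_vx_{vp}\le\bar b_p\quad\text{for all }p.$$
Let $z_v=y(N_L(v))$. We cover the origins with $z_v\ge1/4$ by at most $4\alpha\,y(L)$ sites and discard them.

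For the other origins, we may assume that $\sum_px_{vp}=1-z_v$. We split $d_v$ into the shares $s_{vp}=d_vx_{vp}/(1-z_v)$. Let $F_p(S)$ be the sum of the shares $s_{vp}$ over the origins covered by $S$, and let $\nu_p=\sum_vz_vs_{vp}$. If $F_p(S)\ge\nu_p$, the uncovered shares of $p$ sum to at most $\bar b_p$. It thus suffices to reach $F_p(S)\ge\nu_p$ for every $p$.

For each $p$, we maximize $F_p$ greedily until it reaches $\nu_p$. This gives a set $G_p$ of $j_p$ sites. If $j_p\le3$, we select $G_p$. We also select a random set $R$ that contains each site independently with probability $\min\{1,6y_\ell\}$. It covers $v$ with probability at least $1-e^{-6z_v}\ge3z_v$.

Let $j_p\ge4$, let $G'_p$ be $G_p$ without its last site, and put $Y_p=F_p(R\cup G'_p)-F_p(G'_p)\le F_p(R)$. As $F_p(G'_p)<\nu_p$, we have $\mathbb EY_p\ge2\nu_p$.

By the greedy choice, removing one site from $R$ lowers $Y_p$ by at most $\gamma=\nu_p/(j_p-1)$. These decreases sum to at most $Y_p$. The Efron–Stein inequality therefore gives $\operatorname{Var}Y_p\le\gamma\,\mathbb EY_p$, and
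$$Q_p=\frac{(Y_p-\mathbb EY_p)^2}{(\mathbb EY_p-\nu_p)^2}\qquad\text{satisfies}\qquad \mathbb EQ_p\le\frac{4\gamma}{\mathbb EY_p}\le\frac2{j_p-1}.$$

We select $G_p$ if $Y_p<\nu_p$, in which case $Q_p\ge1$. The number of sites in $R$ and in these repairs is at most $|R|+\sum_{p:j_p\ge4}j_pQ_p$. In expectation, this is at most $6y(L)$ plus $3$ for each such practice. Conditional expectations of this quantity involve only pairs of origins and are computable in polynomial time. We can therefore fix $R$ deterministically. ∎

## 6. Integration of both types of demand

We return to the SPMMU with deterministic demands. Interval uncertainty is included by using the upper bounds.

**Theorem 11.** *On road network instances, the SPMMU has a deterministic polynomial-time approximation with factor*

*(a) $O(\kappa\log(2+|P|))$, if all sites have the same capacity $q=\hat b\,b_\ell$ and $u(V_\ell)\le q/2$ for all $\ell$;*

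*(b) $O(\log(2+|P|))$ for arbitrary setup costs, if $u=0$ and $\hat b\,b_\ell\ge\sum_{v:\ell\in N(v)}d_v$ for all $\ell$.*

*Proof.* For (b), we solve the core problem with costs $c_\ell+\hat c$. By Lemma 2, $\alpha=O(1)$ and $n=O((1+|P|)^4)$. Let $S$ be the set from Theorem 9. We assign the demand as in Lemma 5 and round each load up to full sessions. The plan costs at most
$$\sum_{\ell\in S}(c_\ell+\hat c)+\hat c\,\delta_\emptyset(\Omega)/\hat b.$$
The first term is $O(\log(2+|P|))\,\mathrm{OPT}$. The second is at most $\mathrm{OPT}$, as the sites of every feasible plan serve at least $\delta_\emptyset(\Omega)$.

For (a), let $S^*$ be the sites of an optimal plan, and let $k^*=|S^*|$. It suffices to find $O(k^*\log(2+|P|))$ sites that form a feasible plan when operated at full capacity.

For $B\subseteq L$, we define a core instance $\mathcal I(B)$. Its practices are $P\cup B$, where the members of $B$ have capacity $q$. Its sites are $L\setminus B$, with unit costs. Each $v\in V$ gives rise to two origins:

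- The first has demand $d_v$ and consideration set $N(v)$.
- The second has demand $u_v$. It considers the closest member of $(P\cup B)\cap N(v)$ and all closer sites. If there is no such member, it considers all of $N(v)$.

The set $S^*\setminus B$ is feasible for $\mathcal I(B)$. Indeed, operating $B$ in addition to the optimal plan only lowers the walk-in demand at the old facilities, and each new site can hold its catchment.

Let $D(B)$ be the value of $\delta_\emptyset(\Omega)$ in $\mathcal I(B)$. The optimal plan shows that $D(\emptyset)\le qk^*$.

Suppose that some site has $\mu_\ell>q/2$ in $\mathcal I(B)$. Then there is a partial assignment that leaves $D(B)-q/2$ unserved and gives $q/2$ to $\ell$. We move all walk-in demand that considers $\ell$ entirely to $\ell$. This adds at most $q/2$ to its load and yields a partial assignment for $\mathcal I(B+\ell)$. Hence $D(B+\ell)\le D(B)-q/2$.

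Starting from $B=\emptyset$, we add such sites as long as possible. At the end, $|B|\le2k^*$ and $\mu_\ell\le q/2$ for all remaining sites.

Now let $S$ be feasible for $\mathcal I(B)$. We operate $B\cup S$ and assign the steerable demand as in Lemma 5. A site of $S$ receives at most $q/2$ steerable patients and at most $q/2$ walk-ins. A member of $P\cup B$ receives only walk-ins from origins not covered by $S$, and the assignment already accounts for these. The plan is thus feasible.

In $\mathcal I(B)$, all types are balls of $P\cup B$ or empty, and the considered sites of each origin form a ball of $L\setminus B$. By Lemma 2, $\alpha=O(1)$ and $n=O((1+|P|+k^*)^4)$. We run both Theorem 9 and Lemma 10 and keep the smaller set. If $|P|\le k^*$, Lemma 10 gives $O(k^*)$ sites. Otherwise, Theorem 9 gives $O(k^*\log(2+|P|))$ sites. ∎

## 7. Hardness of steerable demands

A chain of fully loaded practices acts like a wire: capacity added at one end can be passed to the other by shifting patients. Two such wires can cross in the plane with a leak in only one direction. We make the leak harmless by directing it from the thinner wire into the thicker one.

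**Lemma 12.** *Consider a set cover instance with $m\ge2$ sets. Let its elements be partitioned into $t$ classes such that each set contains at most one element of each class. In polynomial time, we can construct an SPMMU instance with $u=0$ and one identical site per set, in which a family of sets is a cover if and only if operating its sites is feasible. All locations are integer points of a grid of size polynomial in $mt$, all numbers are at most $(mt)^{O(t)}$, and $\Delta=4$. Grid distance and Euclidean distance give the same consideration sets.*

*Proof.* We first draw a directed network on the integer grid and then place origins and facilities along it.

*The drawing.* For each class $s\in\{1,\dots,t\}$, choose a permutation $\pi_s$ of $\{1,\dots,m\}$ in which sets containing the same element of class $s$ receive consecutive values.

Set $i$ has a *source* at height $0$ in its own column, and these columns are ordered from left to right. A *spine* leads upward from the source to height $t$. If set $i$ has an element of class $s$, the *wire* $(i,s)$ leaves the spine to the right at height $s$. It passes the column of each later source $i'$ at height
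$$(t+1)\big(\pi_s(i)-\pi_s(i')\big)+s.$$
This height is outside $[0,t]$, so no spine is crossed.

Between consecutive sources, all wires of one class shift vertically by the same amount. We shift one class after another and use a new column for each wire. Upward shifts start with the top wire, and downward shifts start with the bottom wire. Wires of the same class then never meet. Wires of different classes meet only in proper crossings, as their heights differ modulo $t+1$.

After the last source, we treat the classes $s=1,\dots,t$ in turn, each in a new column. There, the wires of each element of class $s$ end on an upward segment, whose top point is the *sink* of the element. The segments of one class are disjoint by the choice of $\pi_s$, and they cross only wires of higher classes.

Let $K\ge2$ exceed the number of crossings by one or two. Wires and final segments of class $s$ have *thickness* $K^s$. Spines, including their grid points, have thickness $K^{t+1}$. At each crossing, we call the thinner line the *donor* and the other the *receiver*. All other grid points of the drawing are *junctions*.

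*The placement.* We scale the drawing by $22$, so that it consists of arcs of length $22$. Measured from its tail, each arc receives
$$\text{origins at }e,\ 9,\ 18-a\qquad\text{and}\qquad\text{practices at }e+4,\ 13,\ 22-a.$$
Here $e=4$ if the tail is a junction, and $a=4$ if the head is a junction. At a crossing, the donor uses $a=1$ on its incoming arc and $e=3$ on its outgoing arc. The receiver uses $a=3$ and $e=1$.

A source receives a site with $c_\ell=\hat c=b_\ell=1$ and $\hat b=K^{t+1}$. A sink receives an origin. Every other junction receives an origin and a practice. All demands and practice capacities equal the local thickness.

Each origin other than a sink has an *own* practice of matching capacity, located at the same junction or $4$ units ahead. Along an arc, the gaps are $4,\ 5-e,\ 4,\ 5-a,\ 4$. The gap across a crossing is $4$. An origin therefore considers its own practice and the facilities immediately preceding it, and no other facility on its line. At a junction, the nearest points of perpendicular arcs are more than $4$ apart.

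At a crossing, only two further pairs could be within distance $4$. The donor's practice and the receiver's origin have coordinate differences $(1,1)$, so they are. The receiver's practice and the donor's origin have differences $(3,3)$, so they are not. These statements hold in both metrics.

*Correctness.* Given a cover, we first assign each non-sink origin to its own practice. For each element, of class $s$ say, we choose a covering set and follow the path from its source to the sink. Along this path, each origin moves $K^s$ patients to the preceding facility. This serves the sink. A spine carries at most $\sum_sK^s\le K^{t+1}$ in total, so the plan is feasible.

Conversely, suppose that an element $j$ of class $s$ is not covered. Let $U$ consist of its sink and all origins on its wires, on its final segment, and on the spines of the sets containing $j$. The origins of $U$ consider no operated site. Apart from their own practices, they consider only donor practices from lower classes. There are fewer than $K$ of these, each of capacity at most $K^{s-1}$. The demand of $U$ thus exceeds the available capacity by at least $K^s-(K-1)K^{s-1}>0$. ∎

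**Theorem 13.** *There is a constant $c>0$ such that approximating the SPMMU within $c\log|P|$ is NP-hard. If all numbers are polynomially bounded, approximating it within any fixed constant is NP-hard. Both statements hold on grid graphs and in the Euclidean plane, for instances without walk-ins that have identical sites, $\kappa=1$, and satisfy both (a) and (b) of Theorem 11.*

*Proof.* In Lemma 12, a plan costs twice the number of its sites. Each site is considered by a single origin, whose demand equals the site's capacity.

For the first claim, we put each element in its own class. The numbers have polynomial encoding length, and $|P|$ is polynomial in the size of the set cover instance. Set cover is NP-hard to approximate within a constant multiple of the logarithm of its size [18].

For the second claim, we use dominating set in graphs of maximum degree $B$. For all large constants $B$, it is NP-hard to approximate within $\ln B-O(\ln\ln B)$ [19]. Coloring the square of the graph gives a valid partition into $t=B^2+1$ classes. For constant $B$, all numbers in Lemma 12 are polynomially bounded. ∎

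## 8. Discussion and conclusion

We determined the approximability of MMU planning on planar road networks, for sites of comparable cost that walk-ins cannot overrun. With walk-ins alone, each patient is tied to one practice and an approximation scheme exists. Steerable patients link the practices into chains, and these chains can encode any set cover instance. For sites of equal capacity with room to spare for their walk-ins, the threshold is then logarithmic in the number of practices.

Budgeted uncertainty widens this difference. The subset sum instance that Büsing et al. [1] use for their separation problem lies on a tree and has zero lower bounds. Add one sufficiently large site at its center. The optimal cost is then zero exactly if the subset sum instance has no solution. Unless $\mathsf P=\mathsf{NP}$, steerable demands therefore admit no finite approximation factor under the kind of uncertainty for which Theorem 4 gives an approximation scheme.

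Our results have several limitations. We do not treat sites that walk-ins can overrun, and Theorem 4 requires proportional demand bounds. For polynomially bounded steerable demands, a gap remains between our super-constant lower bound and the logarithmic upper bound. Finally, the algorithms are designed for their guarantees, and we make no claim that they compete with the exact methods of [1] on instances of practical size.

## Appendix A. Proof of Lemma 2

We follow the counting argument of [20, 21]; compare also [8].

The trace of a ball on $F'\subseteq F$ is a ball of $F'$. By Lemma 1, a ball of $F'$ with two elements is an edge of the planar graph $H(F')$. As $K_5$ is not planar, no five facilities are shattered by balls. The Sauer–Shelah lemma thus gives $O(|F|^4)$ balls.

Fix $k\ge2$, and call two facilities *close* if they lie in a common ball of $F$ with at most $k$ elements. Let $F'\subseteq F$, and sample each member of $F'$ independently with probability $1/k$. A close pair in $F'$ becomes a ball of the sample with probability at least $1/(ek^2)$. The planar graph of the sample has at most $3|F'|/k$ edges in expectation. Hence $F'$ contains at most $3ek|F'|$ close pairs.

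We can therefore order $F$ so that each facility is close to at most $6ek$ later ones. A non-empty ball with at most $k$ elements consists of its first facility and a subset of these later ones. By the Sauer–Shelah lemma, there are $O(|F|k^4)$ such balls. The same bound holds for every subset of $F$.

Chan et al. [7] prove the following. Suppose that every choice of $m$ columns of a $0/1$ covering matrix has $O(mk^{O(1)})$ distinct rows with at most $k$ ones. Then a cover whose cost is within a constant factor of the fractional optimum can be computed in deterministic polynomial time. Applying this with facilities as columns and balls as rows completes the proof. ∎
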